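# The Jacobian Information Criterion: Marginal Likelihood of Singular Models by Penalized Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized information criteria aim to obtain the marginal log-likelihood of a latent variable model, up to a bounded error, by maximizing a likelihood with a log-determinant penalty. The Fisher determinant cannot do this at singularities. This paper gives an explicit determinant that can. First, we augment the information matrix with logarithmic gradients of iterated Jacobians. We prove that the resulting criterion equals the marginal log-likelihood up to $O_p(1)$ in analytic singular models, at every true parameter. It uses no posterior samples and no knowledge of learning coefficients. Second, for models such as Bayesian principal component analysis and discrete latent variable models, we prove a free-energy formula whose error is bounded by one constant over all data sets. Third, we show that the number of Jacobian iterations, although finite for each model, cannot be bounded in terms of the number of parameters. The main tool is a resolution procedure in which every coordinate is an iterated Jacobian.

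## 1 Introduction

Bayesian selection of the dimension of a latent variable model (LVM) rests on the marginal likelihood $p(X)=\int p(X\mid\theta)\varphi(\theta)\,d\theta$, where $\varphi$ is the prior. Most LVMs are singular. For $N$ observations drawn from a parameter $\theta_0$, Watanabe (2009) showed that
$$\log p(X)=\log p(X\mid\theta_0)-\lambda\log N+(m-1)\log\log N+O_p(1).\tag{1}$$
The learning coefficient $\lambda$ and its multiplicity $m$ depend on the unknown $\theta_0$, and they have been computed for few models. Eq. (1) is therefore not itself a criterion.

The factorized information criterion (FIC) of Fujimaki and Morinaga (2012) and its generalization, gFIC (Hayashi, Maeda and Fujimaki, 2015), pursue an attractive alternative. They penalize the likelihood by $\frac12\log\det(N\mathbf F)$, where $\mathbf F$ is a complete-data information matrix. Maximization is meant to detect the degeneration of the model and to return $\log p(X)+O(1)$.

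This penalty does not capture singular behavior. Consider Bayesian principal component analysis (BPCA) in $D$ dimensions, with $K<D$ components of which $K'$ are needed. Corollary 1 of Hayashi et al., with $K'$ read as the true dimension, says that redundant components change $\log p(X)$ by $O(1)$. However, Drton, McCormack and Windisch (2026) obtain $\lambda=\{DK+K'(D-K+1)+2\}/4$, which increases with $K$. The question behind FIC thus remains: *is there an explicit penalty whose maximized penalized likelihood is the marginal log-likelihood up to a bounded error?*

This paper answers the question with the Jacobian information criterion (JIC):
$$\mathrm{JIC}=\sup_\theta\Big\{\log p(X,\theta)-\tfrac12\log\det G(\theta)+(\hat m(\theta)-1)\log\log N\Big\},\tag{2}$$
$$G=I+N\sum_i\nabla F_i\nabla F_i^\top+\sum_{h\in\mathcal H}\frac{\nabla h\nabla h^\top}{h^2}.$$
Here $F(\theta)$ is a vector of moments that identifies the distribution, so the middle term plays the role of $N$ times the Fisher information. The finite list $\mathcal H$ is produced by repeatedly taking Jacobian determinants, products and quotients. The integer $\hat m(\theta)$ counts how many of the numbers $\log N$ and $\log|h(\theta)|$ are approximately independent over the rationals. The recipe is the same for every model, and only the number of iterations changes.

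We prove that $\mathrm{JIC}=\log p(X)+O_p(1)$. We also prove a non-asymptotic formula with the shape of gFIC, an expected penalized likelihood plus an entropy, which needs no assumption on how the data were generated.

The results concern accuracy, not computational efficiency. The list $\mathcal H$ grows rapidly, the objective is not concave, and the proof gives no numerical bound on the number of iterations.

## 2 LVMs and Iterated Jacobians

Throughout, we assume **A1**:

- $U\subset\mathbb R^d$ is open and connected, and $b_1,b_2,\dots$ are finitely many analytic functions on $U$.
- The parameter set $\Theta=\{\theta\in U:\text{all }b_i(\theta)>0\}$ is nonempty and has compact closure in $U$.
- $\mathcal F$ is a finite-dimensional space of functions of the form $u/b_1+\sum_ic_i\log b_i$, with $u$ analytic on $U$.

The construction starts from *seeds* $f_1,\dots,f_n\in\mathcal F$. Their coefficients may depend on $N$ and on the data. Constants $C,c>0$ never depend on these coefficients.

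**Definition 1.** Let $\mathcal H_0=\{b_i\}$, and let $\mathcal Y_k$ consist of the coordinates $\theta_i$, the seeds, and $\mathcal H_k$. The list $\mathcal H_{k+1}$ consists of $\mathcal H_k$, the products and quotients of two of its members, and all Jacobians
$$\det\frac{\partial(y_1,\dots,y_d)}{\partial\theta}\not\equiv0,\qquad y_1,\dots,y_d\in\mathcal Y_k.$$
We call $k$ the *depth* and put
$$\mathcal S_k=\{\theta_i\}\cup\{f_i\}\cup\{\log|h|:h\in\mathcal H_k\},\qquad G_k=\sum_{s\in\mathcal S_k}\nabla s\nabla s^\top,\qquad J_k=\sqrt{\det G_k}.$$

By the quotient rule, each $h\in\mathcal H_k$ is a ratio $P/Q$ of nonzero members of a fixed finite-dimensional space $\mathcal F_k$ of analytic functions on $U$. A point is *generic* if none of these numerators and denominators, at any depth, vanishes there. Almost every point is generic. Suprema of objectives over $\theta$ are essential suprema.

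**Definition 2.** Fix a depth $j$. Put $t=\log N$, $\tau=(\log t)^2$ and $z(\theta)=(\log|h(\theta)|)_{h\in\mathcal H_j}$. Let $\hat m(\theta)$ be the least $r\in\{1,\dots,d\}$ such that $(t,z(\theta))$ lies within distance $\tau$ of the span of $r$ integer vectors of length at most $\tau$. If there is no such $r$, let $\hat m(\theta)=d+1$.

For the asymptotic result we assume **A2**:

- The prior density is within constant factors of $\prod_ib_i^{c_i}$ for some real $c_i$.
- The true parameter $\theta_0$ lies in $\overline\Theta$.
- There is a nonconstant analytic map $F:U\to\mathbb R^n$ such that, with
$$L(\theta)=\log\frac{p(X\mid\theta)}{p(X\mid\theta_0)},\qquad R(\theta)=\sqrt N\,\|F(\theta)-F(\theta_0)\|,$$
we have
$$\sup_\Theta(L+R)\le O_p(1),\qquad\sup_{R\le M}|L|=O_p(1)\quad\text{for each }M.\tag{3}$$

Condition (3) says that $F$ is estimable at rate $N^{-1/2}$. It does not restrict the singularities of $F$. JIC is Eq. (2) with seeds $f_i=\sqrt NF_i$, with $G=G_k$, and with $\hat m$ computed at depth $j$.

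**Proposition 1.** Let the observations be i.i.d. from a nonconstant model. Suppose each $p(x\mid\cdot)$ extends holomorphically to a fixed connected complex neighborhood of $U$, on which $|p(x\mid\theta)|\le M(x)p(x\mid\theta_0)$ with $\mathbb EM^2<\infty$. Then (3) holds with $F$ the vector of probabilities of finitely many events. The events do not depend on $\theta_0$.

### 2.1 Examples of the LVM Class

**Mixture models.** Gaussian location mixtures with bounded means satisfy the hypothesis of Proposition 1, with $M(x)=Ce^{C\|x\|}$. Dirichlet priors on the weights are allowed by A2.

**BPCA.** On a bounded parameter set with noise variance bounded below, take $F$ to be the covariance matrix $WW^\top+\sigma^2I$. Then (3) holds because the model lies in a compact part of the regular Gaussian family.

Alternatively, keep the unbounded parameter space and the Gaussian and gamma priors of Bishop (1999). Write real parameters as $u/(1-u^2)$ and positive ones as $v/(1-v)$. The log joint density of the new parameters is a rational function plus a combination of logarithms of polynomials. It belongs to one space $\mathcal F$ for all data sets, so it can itself be the seed. The same holds for factor analysis.

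**Discrete LVMs.** For a Bayesian network with hidden nodes and Dirichlet priors, the log joint density is $\sum_xN_x\log p_x(\theta)$ plus a combination of logarithms of the parameters. Including the polynomials $p_x$ among the $b_i$ places it in one space $\mathcal F$.

## 3 Derivation of JIC

Lemma 1 below provides a function $\kappa$ that depends only on the objects in A1 and on $n$. Call the depths *sufficient* if $j\ge\kappa(0)$ and $k\ge\kappa(j)$. Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** Under A1 and A2, for sufficient depths,
$$\log p(X)=\mathrm{JIC}+O_p(1).$$
Moreover, (1) holds, and
$$\sup_\theta\{\log p(X,\theta)-\log J_k(\theta)\}=\log p(X\mid\theta_0)-\lambda\log N+O_p(1).$$
For a given $F$, the same depths serve for every $\theta_0$.

The determinant alone therefore recovers the learning coefficient, and $\hat m$ supplies the multiplicity. The reason is that $1/J_k(\theta)$ measures the volume of a curved box around $\theta$ on which the joint density is nearly constant.

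### 3.1 A Box Around Each Point

**Lemma 1.** For each $j$ there are an integer $\kappa(j)\ge j$, a constant $C$, and finitely many maps $\Psi(x,a)$ into $U$, each analytic near the product of $[-1,1]^d$ and a compact cube, with the following property. For all seeds and every generic $\theta$, some $\Phi=\Psi(\cdot,a)$ embeds $(-1,1)^d$ in $\Theta$, has $\Phi(0)=\theta$, and satisfies:

(a) for $s\in\mathcal S_j$, the function $s\circ\Phi$ extends analytically and $|\partial_i(s\circ\Phi)|\le1/d$;

(b) $1/2\le\det D\Phi(x)/\det D\Phi(0)\le2$;

(c) $|\det D\Phi(0)|\ge1/(CJ_{\kappa(j)}(\theta))$;

(d) $y_i(\Phi(x))=y_i(\theta)+\rho_ix_i$ for some $y_1,\dots,y_d\in\mathcal Y_{\kappa(j)}$ and some $\rho_i\ne0$.

We call the image of $\Phi$ a *box of depth $j$*. On it, each member of $\mathcal S_j$ stays within $1$ of its central value.

The box is found by repeatedly changing coordinates and shrinking the axes. Each new coordinate is a derivative $y$ of the function to be controlled. The key point is that its axis never needs to be shrunk below the order of $|y(\theta)|$. The gradient of $\log|y|$, which appears in $G_k$, therefore accounts for the lost volume.

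### 3.2 Summing over Cells

Let $Z(\theta)=(\lfloor s(\theta)\rfloor)_{s\in\mathcal S_j}$, and call its level sets *cells*.

**Lemma 2.** The integral of $J_j$ over any cell is at most $C$.

Now let $\ell$ be measurable, with $e^\ell$ integrable on $\Theta$, and let $\pi\propto e^\ell$. Assume **A3**: $|\ell(\theta)-\ell(\theta')|\le\omega$ whenever $|s(\theta)-s(\theta')|\le1$ for all $s\in\mathcal S_0$. Constants may depend on $\omega$. If $\ell$ is a seed, A3 holds with $\omega=1$.

The next lemma says that excess depth does no harm.

**Lemma 3.** If $k\ge j\ge\kappa(0)$, then $\pi(J_k>MJ_j)\le CM^{-1/d}$ for all $M>0$.

Write $\mathcal L=\ell-\log J_k$, and let $H_q(Z)$ be the entropy of $Z(\theta)$ when $\theta\sim q$.

**Theorem 2.** Under A1 and A3, for sufficient depths,
$$\Big|\log\int_\Theta e^\ell-\sup_q\big\{\mathbb E_q[\mathcal L]+H_q(Z)\big\}\Big|\le C,\tag{4}$$
where $q$ ranges over densities supported on finitely many cells. If $\ell$ is the only seed, then also
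$$-C\le\log\int_\Theta e^\ell-\sup_\theta\mathcal L(\theta)\le d\log(2+\mathcal I)+C,\tag{5}$$
where $\mathcal I=\mathrm{KL}(\pi\,\|\,\text{uniform on }\Theta)$.

Take $\ell=\log p(X,\theta)$ for BPCA or a discrete LVM. Then one constant serves for every $N$ and every data set. This covers misspecified models and true parameters that approach a singularity as $N$ grows.

The right side of (5) is $d\log\log N+O(1)$ whenever $\mathcal I=O(\log N)$. This holds, for example, if the prior density is bounded and gives mass $N^{-O(1)}$ to the parameters whose log-likelihood is within $O(\log N)$ of its maximum.

## 4 How the Penalty Works

### 4.1 An Example

Let $\ell(w)=-N\rho^2$, where $\rho=\|w\|^2-\sigma$ and $\sigma\in[0,1]$. Let $\Theta$ be the disc in $\mathbb R^2$ on which $b_1=4-\|w\|^2>0$. The case $\sigma=1$ imitates the rotational symmetry of BPCA, and $\sigma=0$ imitates a redundant component. Polar coordinates give $\log\int e^\ell=-\frac12\log N+O(1)$ for all $\sigma$.

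Neither familiar determinant gives this value at typical posterior points. The Fisher-type penalty $\frac12\log\det(I+Nww^\top)$ is about $\frac14\log N$ when $\sigma=0$. The Hessian penalty $\frac12\log|\det\nabla^2\ell|$ is about $\frac34\log N$ when $\sigma=1$.

With seed $\ell$, the list $\mathcal H_1$ contains $\partial_i\ell=-4N\rho w_i$ and $\partial_ib_1=-2w_i$. By the Cauchy–Binet formula, $J_1$ is at least the absolute Jacobian of any two members of $\mathcal S_1$. Pairing $\log|w_i|$ with $\ell$, and then with $\log|\partial_i\ell|$, gives
$$J_1\ge\max(4N|\rho|,\,2/|\rho|)\ge\sqrt{8N}.$$
Near points with $\rho=N^{-1/2}$ and $w_1=w_2$, we have $J_1=O(\sqrt N)$. Hence $\sup(\ell-\log J_1)=-\frac12\log N+O(1)$, uniformly in $\sigma$.

### 4.2 The Depth Depends on the Model

**Proposition 2.** For every $k$ there is a finite-dimensional space $\mathcal F$ of polynomials on $\Theta=(-1,1)^2$ such that, with seed $\ell$, the difference $\sup(\ell-\log J_k)-\log\int e^\ell$ is unbounded above over $\ell\in\mathcal F$.

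Thus no depth depending only on $d$ suffices in Theorem 2.

## 5 Relationship with VB

Variational Bayes (VB) maximizes $\mathbb E_q[\ell]$ plus the differential entropy of $q$. If $q$ is uniform on the box around $\theta$, Lemma 1 shows that this objective is at least $\mathcal L(\theta)-C$. So every generic point visited by an optimizer of $\mathcal L$ gives a variational lower bound, up to a constant, and the box never has to be constructed.

Eq. (4) corresponds to a mixture of such boxes. Its latent variable $Z$ records the orders of magnitude of the Jacobians.

Mean-field VB does not attain $\lambda$ in general, even for mixtures (Watanabe and Watanabe, 2006; Wang and Yang, 2024). Bhattacharya, Pati and Plummer (2020) showed that it does so for a model already written in normal crossing form. JIC works in the original parameters.

## 6 Related Work

**FIC and message length.** Maximizing a likelihood penalized by the Fisher determinant goes back to Wallace and Freeman (1987). The form of (4), and the goal of a bounded error at degenerate models, come from Hayashi et al. (2015).

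**BIC and extensions.** The singular BIC (Drton and Plummer, 2017) attains a bounded error when learning coefficients are supplied for the relevant pairs of models. WBIC (Watanabe, 2013) and the estimator of Imai (2019) avoid this input, but they require expectations under a tempered posterior. Table 1 compares the main criteria.

| Criterion | Requires | Error in singular models |
|---|---|---|
| BIC, mean-field VB | maximization | order $\log N$ in general |
| WBIC | tempered sampling | $O_p(\sqrt{\log N})$ |
| Singular BIC | maximization, known $(\lambda,m)$ | $O_p(1)$ at generic true parameters of each submodel |
| JIC | maximization, derivatives | $O_p(1)$ at every true parameter |

*Table 1: Approximations of the marginal log-likelihood.*

**Iterated Jacobians and resolution.** Iterated Jacobians appear in the multiplier algorithm of Kohn (1979). Gressman (2011) used them to bound volumes of sublevel sets from above, and Lemma 2 is his change-of-variables argument. Lemma 1 is a converse that, to our knowledge, is new.

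The weights in its proof, and their lexicographic improvement, come from resolution by weighted blow-ups (McQuillan, 2020; Abramovich, Temkin and Włodarczyk, 2024). We select them from the Newton polyhedron, as Brais (2025) does. What we add is that each rescaling is paid for by a logarithmic gradient at a single point. The normalization of power series follows Denef and van den Dries (1988).

## 7 Conclusion

The marginal log-likelihood of an analytic singular model equals a maximized penalized likelihood up to a bounded error. The penalty is computed from finitely many derivatives. This achieves the accuracy that FIC was designed for, with iterated Jacobians supplying what the Fisher information misses. Explicit depths for particular LVMs, and efficient ways to search the list of Jacobians, remain open.

## References

- D. Abramovich, M. Temkin and J. Włodarczyk (2024). Functorial embedded resolution via weighted blowings up. *Algebra & Number Theory* 18.
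- A. Bhattacharya, D. Pati and S. Plummer (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.
- C. M. Bishop (1999). Bayesian PCA. *NIPS* 11.
- M. J.-L. Brais (2025). Streamlining resolution of singularities with weighted blow-ups. arXiv:2512.01859.
- J. Denef and L. van den Dries (1988). p-adic and real subanalytic sets. *Ann. Math.* 128.
- L. van den Dries and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- M. Drton, A. McCormack and D. Windisch (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.
- M. Drton and M. Plummer (2017). A Bayesian information criterion for singular models. *J. R. Stat. Soc. B* 79.
- R. Fujimaki and S. Morinaga (2012). Factorized asymptotic Bayesian inference for mixture modeling. *AISTATS*.
- P. T. Gressman (2011). Uniform geometric estimates for sublevel sets. *J. Anal. Math.* 115; arXiv:0909.0875.
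- R. Gunning and H. Rossi (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.
- K. Hayashi, S. Maeda and R. Fujimaki (2015). Rebuilding factorized information criterion: asymptotically accurate marginal likelihood. arXiv:1504.05665.
- H. Hironaka (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. Math.* 79.
- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- T. Imai (2019). Estimating real log canonical thresholds. arXiv preprint.
- H. R. Johnson and M. C. Laskowski (2010). Compression schemes, stable definable families, and o-minimal structures. *Discrete Comput. Geom.* 43.
- J. J. Kohn (1979). Subellipticity of the $\bar\partial$-Neumann problem on pseudo-convex domains: sufficient conditions. *Acta Math.* 142.
- M. McQuillan (2020). Very functorial, very fast, and very easy resolution of singularities. *Geom. Funct. Anal.* 30.
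- C. S. Wallace and P. R. Freeman (1987). Estimation and inference by compact coding. *J. R. Stat. Soc. B* 49.
- C. Wang and Y. Yang (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.
- K. Watanabe and S. Watanabe (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *JMLR* 7.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- S. Watanabe (2013). A widely applicable Bayesian information criterion. *JMLR* 14.

## Appendix A. Proofs

Besides textbook analysis, we use four published results.

**(T1) O-minimality.** The real field with restricted analytic functions and the exponential is o-minimal (van den Dries and Miller, 1994). In a definable family of subsets of $\mathbb R^d$, the number of isolated points of a member is therefore bounded. Also, any $\nu$ members cut $\mathbb R^d$ into at most $C\nu^d$ nonempty Boolean atoms (Johnson and Laskowski, 2010). The functions in $\mathcal S_k$ form definable families, with the coefficients of the seeds as parameters.

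**(T2) Resolution** (Hironaka, 1964; Watanabe, 2009, Chapter 2). Given finitely many nonzero analytic functions on $U$, the set $\overline\Theta$ is covered by the images of finitely many analytic maps $[0,1]^d\to U$. On each cube, the pulled-back functions and the Jacobian of the map are monomials times nowhere vanishing analytic functions.

**(T3) Hoffman's bound** (1952). The distance to a nonempty polyhedron $\{Av\le b\}$ is at most $C_A\|(Av-b)^+\|$.

**(T4) Division with bounds** (Gunning and Rossi, 1965, Section II.D). Fix holomorphic germs $g_i$ at a point and a neighborhood $V$ of it. There are a smaller neighborhood and a constant $C$ such that every bounded holomorphic $u$ on $V$ whose germ lies in the ideal $(g_i)$ equals $\sum a_ig_i$ there, with $|a_i|\le C\sup_V|u|$.

### Proof of Lemma 1

**Step 1: compactness.** An *instance* is a choice of seeds and a generic $\theta$. It suffices to show that every ultrafilter on the set of instances contains a set on which the lemma holds with a single depth, constant and map $\Psi$. Finitely many such sets then cover all instances, since otherwise their complements would extend to an ultrafilter.

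Fix an ultrafilter. From now on, statements are required to hold on one of its members. A *scalar* is a real function of the instance. Any two scalars are comparable, and bounded scalars have limits.

Let $\mathcal A$ be the ring of instance-dependent germs at $x=0$ of the form $E(x,a)$. Here $E$ is a fixed convergent real power series, and $a$ is a finite vector of scalars with limit zero. The *reduction* of $g=E(x,a)$ is $\bar g=E(x,0)$, its coefficientwise limit.

The ring $\mathcal A$ contains the bounded scalars. It is closed under differentiation and under substitution of tuples vanishing at $x=0$. Such a tuple has its inverse in $\mathcal A^d$ if its reduction has an invertible Jacobian at $0$.

Every nonzero $g\in\mathcal A$ has a positive scalar $\|g\|$ such that $g/\|g\|$ lies in $\mathcal A$ and has nonzero reduction. To see this, write $E=\sum_\alpha E_\alpha(a)x^\alpha$. Finitely many $E_\alpha$ generate the ideal of all of them. Hence $E$ is a finite sum $\sum E_\alpha(a)U_\alpha(x,a)$, first with formal $U_\alpha$ and then, by faithful flatness of completion, with convergent ones. Take $\|g\|$ to be the largest of these finitely many $|E_\alpha(a)|$. Note that $\|g\|\to0$ if $\bar g=0$.

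Let $\mathcal B$ be the ring of scalar multiples of members of $\mathcal A$. Call $g$ *steady* if $g(0)\ne0$ and $g/g(0)\in\mathcal A$. In that case $g(0)/g$ and $\log(g/g(0))$ also lie in $\mathcal A$.

**Step 2: charts.** A function is *admissible* if it is a scalar plus a scalar multiple of a member of $\mathcal Y_k$. A covector at $\theta$ is *controlled* if its square is at most $CG_k(\theta)$ as a quadratic form. In both definitions, $k$ and $C$ must be independent of the instance.

By Cramer's rule, a derivative of an admissible function with respect to admissible coordinates is a quotient of two Jacobians. It is therefore zero or a scalar multiple of a member of some $\mathcal H_k$. In the latter case it is nonzero at $\theta$, by genericity, and its logarithmic differential is controlled. The same holds for higher derivatives.

A *chart* is a system of admissible coordinates $x_1,\dots,x_d$ vanishing at $\theta$ such that:

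- the inverse map $\Phi$ lies in $\mathcal A^d$;
- $\det D\Phi$ is steady;
- every $dx_i$ is controlled.

Translation by $\theta$ gives a first chart. Since $\theta$ has a limit in $U$, members of any fixed finite-dimensional space of analytic functions belong to $\mathcal B$ in this chart.

Two moves produce new charts. A *change* replaces $x$ by an admissible tuple in $\mathcal A^d$ that vanishes at $0$ and has invertible reduced Jacobian. A *zoom* substitutes $x_i=\rho_ix_i'$, where the $\rho_i$ are bounded nonzero scalars and every $dx_i/\rho_i$ is controlled. Both moves preserve steadiness and membership in $\mathcal A$.

**Claim.** Let $g\in\mathcal B$ be admissible, with $g(0)\neq0$ and $d\log|g|$ controlled. Then finitely many moves make $g$ steady.

To prove the claim, divide $g$ by a scalar so that $g\in\mathcal A$ and $\bar g\ne0$. If $\bar g(0)\ne0$, we are done. Otherwise, perform a round consisting of Steps 3 and 4.

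**Step 3: weights.** For weights $w_1\ge\dots\ge w_d\ge0$, the *order* of a series is the least weight $w\cdot\alpha$ of its monomials $x^\alpha$.

Suppose $x_1,\dots,x_p$ and $w_1\ge\dots\ge w_p>0$ have been chosen so that $\bar g$ has order at least $1$ for $(w_1,\dots,w_p,w_p,\dots,w_p)$. This holds at $p=0$ with $w_0=1$. Let $w_{p+1}\ge0$ be the least common weight of the remaining variables that keeps the order at least $1$. If $p=d$ or $w_{p+1}=0$, put $r=p$, give the remaining variables weight zero, and stop.

Otherwise $\bar g$ has a monomial $x^\beta$ of weight exactly $1$ that involves a remaining variable, which we number $p+1$. Thus
$$w_{p+1}=\frac{1-\sum_{i\le p}\beta_iw_i}{\sum_{i>p}\beta_i}.\tag{6}$$
Let $D_p=\partial^{\beta-e_{p+1}}$ in the present coordinates, and put $y_{p+1}=D_pg$. Replace $x_{p+1}$ by $y_{p+1}-y_{p+1}(0)$.

This is a change, because the coefficient of $x_{p+1}$ in $\bar y_{p+1}$ is nonzero. The order of $\bar g$ stays at least $1$, because the old $x_{p+1}$ vanishes at $0$ and $w_{p+1}$ is the smallest weight. Continue with $p+1$.

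**Step 4: zoom.** In the final coordinates, write
$$g=\sum_{\alpha\in\mathbb N^r,\ w\cdot\alpha<1}x^\alpha g_\alpha(x_{r+1},\dots,x_d)+g_*,$$
where $g_*$ lies in the ideal of $\mathcal A$ generated by monomials of weight at least $1$. Every $g_\alpha$ has zero reduction, and $g_0\ne0$. Hence
$$\varepsilon=\max_{g_\alpha\ne0}\|g_\alpha\|^{1/(1-w\cdot\alpha)}$$
is positive and tends to zero. Put $x_i=\varepsilon^{w_i}x_i'$ and $g'=g/\varepsilon$. In the new coordinates $g'\in\mathcal A$, and $\bar g'$ contains a monomial of weight less than $1$.

We check that this substitution is a zoom. Consider a factor $\partial_i$ of $D_p$, and let $\iota=\min(i,p+1)$. This derivation annihilates the final coordinates $x_1,\dots,x_{\iota-1}$. It is therefore an $\mathcal A$-combination of the final $\partial_l$ with $l\ge\iota$. Since the weights decrease, $\varepsilon^{w_\iota}\partial_i$ preserves the new ring $\mathcal A$.

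By (6), these exponents $w_\iota$ sum to $1-w_{p+1}$ over the factors of $D_p$. With $D_p'=\varepsilon^{1-w_{p+1}}D_p$, we obtain
$$x'_{p+1}+\varepsilon^{-w_{p+1}}y_{p+1}(0)=D_p'g'\in\mathcal A.\tag{7}$$
The constant on the left is thus bounded. At $\theta$, the covector $dx'_{p+1}$ equals this constant times $d\log|y_{p+1}|$. The latter is controlled, by Step 2 or, when $D_p$ is the identity, by hypothesis. So the substitution is a zoom.

**Step 5: termination.** Suppose $\bar g'(0)=0$. The next round yields decreasing weights $w'$ and reduced coordinates $\xi$ in which $\bar g'$ has order at least $1$. We show that $w'>w$ lexicographically.

Suppose instead that $w'\le w$. We prove by induction on $p\le r$ that $w'_i=w_i$ for $i\le p$, and that we may take $\xi_i=x_i'$ for $i\le p$ without losing the order bound.

Assume this for some $p<r$, so that $w'_{p+1}\le w_{p+1}$. Each reduced factor of $D'_p$ annihilates $\xi_1,\dots,\xi_{\iota-1}$, so it lowers the $w'$-order by at most $w'_\iota\le w_\iota$. The reduction of (7) therefore has $w'$-order at least $w_{p+1}>0$. In particular, its constant term vanishes.

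The linear part of $x'_{p+1}$ involves some $\xi_l$ with $l>p$. Hence $w'_l\ge w_{p+1}$, which forces $w'_l=w'_{p+1}=w_{p+1}$. Renumber so that $l=p+1$, and write
$$x'_{p+1}=u\,\xi_{p+1}+v.$$
Here $u$ is a unit, and $v$ is a series in the other variables, of order at least $w_{p+1}$. Solving for $\xi_{p+1}$ shows that replacing it by $x'_{p+1}$ preserves the order bound. This completes the induction.

It follows that $w'=w$, and that $\bar g'$ lies in the ideal generated by monomials in $x'_1,\dots,x'_r$ of weight at least $1$. This contradicts Step 4.

Finally, for fixed $w_1,\dots,w_p$, only finitely many values of (6) exceed any given positive number. Along a lexicographically increasing sequence of weight vectors, the coordinates therefore become constant one after another. So there are finitely many rounds, and the claim is proved.

**Step 6: conclusion.** Apply the claim to each $b_i$. Each seed $f$ then lies in $\mathcal B$, and we apply the claim to $1+f-f(\theta)$. Now $y-y(\theta)\in\mathcal A$ for all coordinates and seeds $y$.

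Suppose the members of $\mathcal H_i$ are steady. The members of $\mathcal H_{i+1}$ then lie in $\mathcal B$, because a Jacobian in $\theta$ is a Jacobian in $x$ divided by $\det D\Phi$. Apply the claim to each of them, and continue up to depth $j$.

We now have $s-s(\theta)\in\mathcal A$ for every $s\in\mathcal S_j$. Only finitely many power series are involved. Rescaling $x$ by a small real constant and restricting $a$ to a small cube gives (a) and (b), and keeps every $b_i$ positive.

The identities in (d) extend from germs by analytic continuation, and together with (b) they imply that $\Phi$ is injective. Since every $dx_i$ is controlled, $I\le C\,D\Phi(0)^\top G_k(\theta)D\Phi(0)$ for some $k$. Taking determinants gives (c). ∎

### Proof of Lemma 2

By Cauchy–Binet, $J_j$ is at most the sum of the absolute Jacobians of the $d$-tuples from $\mathcal S_j$. Each tuple maps a cell into a unit cube. By (T1), each point has boundedly many regular preimages. The area formula gives the bound. ∎

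### Proof of Lemma 3

Use boxes of depth $0$, and put $\Lambda=\max_{i,\,s\in\mathcal S_k}|\partial_i(s\circ\Phi)(0)|$. Then $J_k|\det D\Phi(0)|\le C\Lambda^d$, so Lemma 1(c) gives $J_k/J_j\le C\Lambda^d$.

Fix $s$, $i$ and a tuple $y$ as in Lemma 1(d). There are boundedly many choices. Let $E$ be the set of generic points that have a box with coordinates $y$ and with $|\partial_i(s\circ\Phi)(0)|>M$. It is measurable, being the projection of a Borel set. It suffices to prove $\pi(E)\le C/M$.

**One box.** There are $\eta\in(0,1)$ and $C$ such that every box satisfies
$$\mathrm{Leb}\{|u|<\eta:|\partial_us(\Phi(ue_i))|>M\}\le C/M\quad\text{for all }M>0.\tag{8}$$
For $s\in\mathcal S_0$ this follows from Lemma 1(a). Otherwise $s=\log|P/Q|$.

Along any ultrafilter on the boxes, $P(\Phi(ue_i))$ is a scalar times a member of $\mathcal A$ with nonzero reduction. By Weierstrass preparation, that member is a unit times a polynomial in $u$ of fixed degree. On a fixed interval, its logarithmic derivative is therefore bounded by $C+\sum_l|u-u_l|^{-1}$, where the $u_l$ are the roots. The same holds for $Q$. The compactness argument of Step 1 above makes the constants uniform, which proves (8).

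**Covering.** Consider the open set where $y$ extends to an analytic local diffeomorphism. Fixing $y_l$ for all $l\ne i$ divides it into curves. Each connected curve $\Gamma$ is parametrized injectively by $y_i$. By change of variables, $\pi$ disintegrates into the measures $d\mu=\pi\,|\det Dy|^{-1}dy_i$ on these curves.

For $\theta\in E\cap\Gamma$, the $i$th axis of its box is an interval in $\Gamma$ of radius $\rho(\theta)=|\rho_i|$. By A3 and Lemma 1(b), the density of $\mu$ varies by a bounded factor on this interval.

First restrict to points whose radii are below some bound. Apply Vitali's covering lemma to the intervals of radius $\eta\rho(\theta)/5$. It gives disjoint intervals $B_l$, centered at points $\theta_l$, such that each $\theta$ lies in some $5B_l$ with $\rho(\theta)\le2\rho(\theta_l)$.

At such a point, $|ds/dy_i|>M/(2\rho(\theta_l))$. By (8) for the box of $\theta_l$, these points have measure at most $C\mu(B_l)/M$. Sum over $l$, remove the bound on the radii, and integrate over the curves. ∎

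### Proof of Theorem 2

Let $W_\zeta$ be the essential supremum of $e^{\mathcal L}$ on the cell $\{Z=\zeta\}$, with $W_\zeta=0$ for null cells. By the Gibbs variational formula, the supremum in (4) equals $\log\sum_\zeta W_\zeta$.

Choose a generic point $\theta_\zeta$ in each non-null cell. By Lemma 1 and A3, the integral of $e^\ell$ over its box of depth $j$ is at least $c\,e^{\mathcal L(\theta_\zeta)}$. On that box, $Z$ differs from $\zeta$ by at most $1$ in each coordinate. Almost every point thus lies in at most $3^{|\mathcal S_j|}$ of the boxes. Hence $\sum W_\zeta\le C\int e^\ell$. This also gives the left inequality in (5).

By Lemma 3, there is a constant $M$ such that $E=\{J_k\le MJ_j\}$ has $\pi(E)\ge3/4$. By Lemma 2,
$$\int_{E\cap\{Z=\zeta\}}e^\ell\le MW_\zeta\int_{\{Z=\zeta\}}J_j\le CW_\zeta.\tag{9}$$
Summing over $\zeta$ proves (4).

For the right inequality in (5), let $\upsilon$ be the uniform distribution on $\Theta$, and fix a norm on $\mathcal F_j$. There is $\eta>0$ such that
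$$\upsilon(|P|\le\delta\|P\|)\le C\delta^\eta\qquad(0\ne P\in\mathcal F_j).$$
Indeed, near each point of $\overline\Theta\times\{\|P\|=1\}$, some directional derivative of finite order is bounded away from zero. The one-dimensional sublevel estimate and compactness give the bound.

For any set $A$ we have $\pi(A)\le(\mathcal I+\log2)/\log(1/\upsilon(A))$. Also $\mathbb E_\pi|\log(d\pi/d\upsilon)|\le\mathcal I+1$, and $\log(d\pi/d\upsilon)$ differs from the seed $\ell$ by a constant. Thus, with $\pi$-probability at least $3/4$, every $s\in\mathcal S_j$ lies in a fixed interval of length $C(2+\mathcal I)$.

By (T1), this event meets at most $C(2+\mathcal I)^d$ cells. Its intersection with $E$ has probability at least $1/2$. Summing (9) over those cells finishes the proof. ∎

### Proof of Theorem 1

Constants may now depend on $\theta_0$ and on the prior. We repeatedly use two consequences of Lemma 1. The box of depth $j$ around $\theta$ has prior mass at least $c\varphi(\theta)/J_k(\theta)$. Two such boxes are disjoint if the values of $z$ at their centers differ by more than $2$ in some coordinate.

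**Step 1: linear programs.** Each $h\in\mathcal H_j$, and each Jacobian of a tuple from $\mathcal S_k$, is an integer power of $\sqrt N$ times a fixed quotient of analytic functions. Apply (T2) to the nonzero numerators and denominators, to the $b_i$, and to $\|F-F(\theta_0)\|^2$. Keep the cubes whose interiors map into $\Theta$. These interiors cover $\Theta$ up to a null set.

On one cube, with coordinates $u_i$, put $v_i=-\log u_i\ge0$. By Cauchy–Binet,
$$\log R^2=t-\alpha\cdot v+O(1),\qquad(t,z)=B(t,v)+O(1),\qquad\log(\varphi/J_k)=\psi(t,v)+O(1).$$
Here $\alpha$ is a nonnegative integer vector, and $B$ is a rational linear map with first coordinate $t$. The function $\psi$ is a real linear form minus a maximum of rational linear forms.

Maximize $\psi(1,v)$ subject to $v\ge0$ and $\alpha\cdot v\ge1$, omitting the last constraint if $\alpha=0$. The maximum $-\lambda_*$ is finite, because boxes have prior mass at most $1$. The set $P$ of maximizers is the projection of a face of a rational polyhedron, so it is a rational polyhedron.

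The image $B(1,P)$ is bounded. Otherwise, for fixed $N$, there would be infinitely many disjoint boxes with prior masses bounded below.

If $\alpha\ne0$, then (T3) and the Lipschitz continuity of $\psi$ give
$$\psi(t,v)\le-\lambda_*t-c\operatorname{dist}(v,tP)+C(t-\alpha\cdot v)^+.$$
If $\alpha=0$, the same holds without the last term.

Let $\lambda$ be the least $\lambda_*$ among cubes with $\alpha\neq0$. Such cubes exist because $\theta_0\in\overline\Theta$. Let $\mathcal P$ be the union of the polytopes $B(1,P)$ over those that attain $\lambda$. Put $m=1+\dim\mathcal P\le d+1$ and $\Delta(\theta)=\operatorname{dist}((t,z(\theta)),t\mathcal P)$. Then, almost everywhere,
$$\log(\varphi/J_k)-R\le-\lambda t-c\Delta-R/2+C.\tag{10}$$
To check this, note that $(t-\alpha\cdot v)^+\le2\log^+R+C$. This settles the cubes that attain $\lambda$. On any other cube, $\Delta\le C\operatorname{dist}(v,tP)+Ct$. The extra multiple of $t$ is absorbed by $(\lambda_*-\lambda)t$ when $\alpha\neq0$, and by $R\ge c\sqrt N$ when $\alpha=0$.

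**Step 2: the marginal likelihood.** Choose a polytope of dimension $m-1$ in $\mathcal P$, and take well-separated points in its dilation by $t$. This gives a set $T$ of at least $ct^{m-1}$ generic parameters with
$$R\le C,\qquad\log(\varphi/J_k)\ge-\lambda t-C,\qquad\|z\|\le Ct,\tag{11}$$
whose values of $z$ pairwise differ by more than $2$ in some coordinate. Their boxes are disjoint, and $R$ is bounded on them. By (3),
$$p(X)/p(X\mid\theta_0)\ge e^{-O_p(1)}N^{-\lambda}t^{m-1}.$$

Conversely, (3) bounds this ratio by $e^{O_p(1)}\int\varphi e^{-R}$. The function $\ell=\log\varphi-R$ satisfies A3 with $\omega$ independent of $N$. By Theorem 2, the integral is at most $C\sum_\zeta W_\zeta$.

Bound $W_\zeta$ by (10) and sum over the labels. There are boundedly many values of $\lfloor\theta\rfloor$. The sum of $e^{-R/2}$ over $\lfloor\sqrt NF\rfloor$ is bounded. The sum of $e^{-c\Delta}$ over $\lfloor z\rfloor$ is $O(t^{m-1})$. This proves (1) with our $\lambda$ and $m$.

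By (3) and (10), uniformly in $\theta$,
$$L+\log(\varphi/J_k)\le-\lambda t-c\Delta+O_p(1).\tag{12}$$
By (3) and (11), the left side is at least $-\lambda t-O_p(1)$ near each point of $T$. This proves the second formula of the theorem.

**Step 3: the multiplicity.** The set $\mathcal P$ lies in finitely many fixed rational subspaces of dimension at most $m$. For large $N$, therefore, $\Delta\le\tau$ implies $\hat m\le m$. If instead $\Delta>\tau$, then $c\Delta\ge d\log t\ge(\hat m-1)\log t$. In both cases, (12) and (1) give $\mathrm{JIC}\le\log p(X)+O_p(1)$.

For the reverse inequality, it suffices to find a point of $T$ with $\hat m\ge m$, since this condition persists nearby. This is automatic when $m=1$.

Let $m\ge2$. Definition 2 allows only $\tau^{O(1)}$ subspaces. Suppose that one of them, $V$, has dimension at most $m-1$ and passes within $\tau$ of a point $(t,z)$ with $\|z\|\le Ct$. Then $V$ contains a unit vector whose first coordinate is at least $c$. All such points near $V$ hence lie within $C\tau$ of the slice of $V$ with first coordinate $t$, which has dimension at most $m-2$.

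It follows that at most $t^{m-2}\tau^{O(1)}=o(t^{m-1})$ points of $T$ have $\hat m<m$. ∎

### Proof of Proposition 1

At each point of $\overline\Theta\times\overline\Theta$, consider the ideal of germs generated by $P_\theta(A)-P_{\theta'}(A)$ over all events $A$. It is finitely generated.

By Krull's theorem, membership in this ideal is described by countably many linear conditions, each involving finitely many Taylor coefficients. Each condition, applied to $p(x\mid\theta)-p(x\mid\theta')$, integrates to zero over every $A$. So this difference belongs to the ideal for almost every $x$.

Fix a relatively compact complex neighborhood $V$ of $\overline\Theta$. By (T4) and a finite cover, there are finitely many events whose probabilities $F$ satisfy
$$|u(\theta)-u(\theta')|\le C\sup_V|u|\;\|F(\theta)-F(\theta')\|\qquad(\theta,\theta'\in\overline\Theta).\tag{13}$$
Here $u$ is any linear combination of constants and functions $p(x\mid\cdot)$, with $x$ outside a fixed null set.

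Let $e_i=p(x_i\mid\theta)/p(x_i\mid\theta_0)-1$ and $\delta=\|F(\theta)-F(\theta_0)\|$. The $e_i$ have mean zero, also for complex $\theta$. Their variance bound and the mean value inequality give $\sup_V|\sum e_i|=O_p(\sqrt N)$. By (13),
$$\Big|\sum_ie_i\Big|\le O_p(1)R,\qquad|e_i|\le CM(x_i)\delta.$$
Since $\max_iM(x_i)=o_p(\sqrt N)$, expanding $L=\sum\log(1+e_i)$ gives the second part of (3).

For the first part, note that $\mathbb E|e_i|\ge c\delta$, because $F$ consists of probabilities. Cauchy–Schwarz then gives $\mathbb E\min(e_i^2/\delta^2,1)\ge c$.

By (13), these truncated variables are uniformly bounded, uniformly Lipschitz functions of the random element $e_i\in C(\overline V)$. Empirical measures on a separable space converge in the bounded Lipschitz metric. Thus, with probability tending to one, $\sum\min(e_i^2,1)\ge cR^2$ for all $\theta$.

Finally, $\log(1+e)\le e-c\min(e^2,1)$ yields $L\le O_p(1)R-cR^2$. ∎

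### Proof of Proposition 2

We construct a short valley whose derivatives at one point imitate those of a long one. Take $b_i=1-\theta_i^2$ and $M=k+1$.

Choose $\theta^*\in\Theta$ and a polynomial $g_0$ with $g_0(\theta^*)=0$ and $\frac12\le\partial_2g_0\le2$ on $\overline\Theta$. We also require that the coordinates of $\theta^*$ and the derivatives of $g_0$ of orders $1,\dots,M$ at $\theta^*$ be algebraically independent over $\mathbb Q$. Use the coordinates $x=\theta_1-\theta_1^*$ and $y=g_0$.

Suppose that locally $\ell=-Ng^2$. Up to a power of $N$, each $h\in\mathcal H_k$ is $g^\nu$ times a quotient of polynomials over $\mathbb Q$ in $\theta$, $g$ and the derivatives of $g$, with neither polynomial divisible by $g$. These polynomials do not vanish at the jet of $g_0$ at $\theta^*$. Hence $d\log|h|=\nu\,dg/g+O(1)$ wherever the $M$-jet of $g$ is close to that jet. At such points with $g\asymp N^{-1/2}$, we get
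$$\ell-\log J_k\ge-\tfrac12\log N-C.\tag{14}$$

Let $P=(1-X^2)Y^2-1$, and let $T(P)$ be the Taylor polynomial of $(1+P)^{-1/2}$ of degree $M$. Put
$$Q=Y^2(1-T(P))^2+P^{2M+2},\qquad\ell=-N\delta^2Q(x/\varepsilon,\,y/\delta).$$
These polynomials $\ell$ have bounded degree.

The zeros of $Q$ are the two curves $Y=\pm\eta(X)$, where $\eta(X)=(1-X^2)^{-1/2}$ and $|X|<1$. Near them, $Q=(Y\mp\eta)^2(1+O(P^M))$.

Near $(x,y)=(0,\delta)$ we therefore have $\ell=-Ng^2$, where $g$ has the same $M$-jet at that point as $y-\delta\eta(x/\varepsilon)$. For fixed $\varepsilon$, this jet tends to that of $g_0$ as $\delta\to0$. So (14) holds on an open set for small $\delta$ and large $N$, with $C$ independent of $\varepsilon$.

On the other hand, both curves lie in $|x|<\varepsilon$. Laplace's method in $y$ gives $\limsup_N\sqrt N\int_\Theta e^\ell\le8\sqrt\pi\,\varepsilon$. The difference in the proposition is thus at least $\log(1/\varepsilon)-C$ for large $N$, and $\varepsilon$ is arbitrary. ∎
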